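# A Resolution Limit for K-Deep Simplex on Concentric Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-Deep Simplex (KDS) writes data as convex combinations of $m$ learned atoms under a locality penalty of weight $\lambda$, and clusters the data through a spectral embedding of the codes. It has been suggested that $m$ need only be a covering number of the data. We show that this fails for small $\lambda$. We study global minimizers of the infinite-sample objective for uniform data on two concentric $k$-dimensional spheres at distance $\delta$, with $k$ fixed and $\delta\to0$. For every $\lambda$, some $O(\delta^{-k})$ hand-placed atoms keep the spheres disconnected. However, if
$$\delta^{-k}\ll m\ll \min\{\delta^{-(k+1)},(\lambda\delta)^{-k/2}\},$$
then in every minimizer a constant fraction of the points use an atom of the other sphere, and the normalized KDS embedding of any fixed dimension asymptotically superimposes the two spheres. The upper limit is sharp for false connections: when $m$ is much larger than both limits, their frequency in sparse optimal codes tends to zero. For the exact program ($\lambda=0$) the threshold is $\delta^{-(k+1)}$, the size of a grid that fills the ambient ball.

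## 1 Introduction

Suppose that data lie on two $k$-dimensional manifolds separated by a small gap $\delta$. A landmark method summarizes the data by $m$ points and builds its similarity graph from them. Well-spread landmarks have spacing about $h=m^{-1/k}$, so one expects the graph to separate the manifolds once $h\ll\delta$.

K-Deep Simplex, introduced by Tasissa, Tankala, Murphy and Ba [1], learns the landmarks together with convex representation coefficients. The authors test its resolution on two concentric circles and observe that small gaps are resolved when there are enough atoms [1, Section 6.2]. They argue that the required $m$ is a covering number, governed by the intrinsic dimension [1, Appendix B.6]. They also prove exact clustering when each cluster is Delaunay-connected and the gap exceeds twice the diameter of every occupied Delaunay simplex [1, Theorem 5]. Whether a *learned* dictionary has such properties is left open.

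We determine how far this picture holds for concentric circles and their higher-dimensional analogues. The obstruction is curvature. A simplex of nearby atoms misses a curved manifold by about $h^2$, and the cheapest correction can be to borrow an atom from the other cluster. Learning does not prevent this until long after $h\ll\delta$.

### 1.1 Contributions

All results concern uniform data on two concentric spheres and the infinite-sample KDS objective. Put
$$m^*=\min\{\delta^{-(k+1)},(\lambda\delta)^{-k/2}\}.$$

Our main result is a lower bound. For $\delta^{-k}\ll m\ll m^*$, every global minimizer, and every sufficiently accurate approximate minimizer, falsely connects a constant fraction of the data (Theorem 1). The false weights are small on average, but they destroy the embedding: most pairs of points that face each other across the gap receive asymptotically equal coordinates (Theorem 2). For example, on two circles the exact program fails with $m=\delta^{-3/2}$ atoms, although $O(\delta^{-1})$ hand-placed atoms give no false connection (Proposition 1).

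The threshold for false connections is sharp. When $m\gg\delta^{-k}+m^*$ and the codes are optimal and $(k+2)$-sparse, the falsely connected fraction tends to zero (Theorem 3).

The failure range is nonempty exactly when $\lambda\ll\delta$. This includes the exact program, for which the sparse coding guarantees of [1] are proved. For fixed $\lambda>0$, as in the experiments of [1], Theorem 3 supports the covering heuristic. We do not treat learned dictionaries with $m=O(\delta^{-k})$, and we do not claim that spectral clustering succeeds immediately above $m^*$.

### 1.2 Notation

The dimension $k\ge1$ is fixed. We write $S$ for the unit sphere of $\mathbb R^{k+1}$, $\sigma$ for its uniform probability measure, and $\Delta^m$ for the probability simplex. Distances are Euclidean, and $B(u,t)$ is the cap of points of $S$ within $t$ of $u$. A set $\Theta\subset S$ is *$s$-dense* if every point of $S$ is within $s$ of it.

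Constants $c,C>0$ depend only on $k$ unless a subscript indicates otherwise. Asymptotic statements refer to sequences of parameters $(m,\delta,\lambda)$, and $a\ll b$ means $a/b\to0$. Estimates are asserted for all sufficiently late terms of the sequence.

## 2 Model: K-Deep Simplex on Two Spheres

Let $0<\delta\le\frac12$, $r_+=1$ and $r_-=1-\delta$. A data point is $y=ru$, where $u\sim\sigma$ and $r$ is independently uniform on $\{r_+,r_-\}$. The clusters are $S_\pm=r_\pm S$.

Let $A=[a_1,\dots,a_m]\in\mathbb R^{(k+1)\times m}$ be a dictionary and $y\mapsto x(y)\in\Delta^m$ a measurable code. Suppressing the argument $y$, we write
$$D_j=\|a_j-y\|,\qquad \ell=\sum_jx_jD_j^2,\qquad v=Ax-y .$$
Thus $\ell$ is the weighted $\ell_1$ penalty. After division by $\lambda$, the infinite-sample form of [1, (8)] is
$$F(A,x)=\mathbb E\big[\ell+\kappa\|v\|^2\big],\qquad \kappa=\frac1{2\lambda}.\tag{1}$$
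The case $\lambda=0$ means the exact program [1, (1)]. There $\kappa=\infty$, we require $v=0$, and $\kappa\|v\|^2$ is read as $0$.

Let $F^*$ be the infimum of (1), and set
$$h=m^{-1/k},\qquad \eta=\min\{m^{-1/(k+1)},\ \kappa h^2\}.$$
The range $\delta^{-k}\ll m\ll m^*$ is the same as $h\ll\delta\ll\eta$. We call $(A,x)$ *$\gamma$-optimal* if $F(A,x)\le F^*+\gamma h^2$.

**Definition 1.** An atom *belongs* to $S_+$ if its norm is at least $1-\delta/2$, and to $S_-$ otherwise. For a data point $y$, the atoms belonging to its sphere are its *own* atoms and the others are *foreign*. The point is *falsely connected* if its code gives positive weight to a foreign atom.

Foreign atoms satisfy $D_j\ge\delta/2$. The *direction* of $a_j$ is $\theta_j=a_j/\|a_j\|$, chosen arbitrarily if $a_j=0$. We will often use
$$\|\theta_j-u\|\le 2D_j/r\le4D_j.\tag{2}$$

**Definition 2.** Let $p=\mathbb Ex$, and let $L_A=\operatorname{diag}(p)-\mathbb E\,xx^T$ be the Laplacian of [1, Section 4.4]. Extend $f\in\mathbb R^m$ to the data by $\hat f(y)=\langle f,x(y)\rangle$. The *normalized KDS embedding* $Q(y)\in\mathbb R^N$ lists $\hat f(y)$ for the solutions of $L_Af=\omega\operatorname{diag}(p)f$ with the $N$ smallest eigenvalues. Unused atoms are ignored, and the eigenvectors are scaled so that $\sum_jp_jf_j^2=1$.

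The quadratic form of $L_A$ is an average variance:
$$f^TL_Af=\mathbb EV_f,\qquad V_f=\sum_jx_j(f_j-\hat f)^2=\sum_{i<j}x_ix_j(f_i-f_j)^2.\tag{3}$$

### 2.1 A dictionary that separates the spheres

The coding step alone is compatible with the covering heuristic. The following is in the spirit of [1, Theorem 5].

**Proposition 1.** There is a dictionary of $O(\delta^{-k})$ atoms such that, for every $\lambda\ge0$, no point with an optimal code is falsely connected.

*Proof.* Choose the atoms so that every point within $\delta/10$ of the data is at distance less than $\delta/10$ from an atom. This takes $O(\delta^{-k})$ atoms. Every closed ball of radius at least $\delta/10$ that contains a data point $y$ then has an atom in its interior. The same holds for half-spaces, so the exact program is feasible.

For $\lambda>0$, an optimal code is supported on atoms minimizing the partial derivative $D_j^2+2\kappa\langle v,a_j\rangle$. These are the atoms nearest to $o=y-\kappa v$. For $\lambda=0$, linear programming duality gives a point $o$ with the same property.

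If $R$ is the distance from $o$ to the supporting atoms, then $R^2-\|y-o\|^2=\ell+2\kappa\|v\|^2\ge0$. So $y$ lies in a ball of radius $R$ with no atom in its interior. Hence $R<\delta/10$, and every supporting atom has $D_j<\delta/5$. ∎

### 2.2 Interpretation of the threshold

The following heuristic guides the proofs. Correcting a radial error $h^2$ with an atom at distance $t$ takes weight $h^2/t$ and costs $th^2$. The optimizer therefore has three options.

- It can accept the error, at cost $\kappa h^4$.
- It can place $t^{-k}$ helper atoms at distance $t$ from each sphere. Diverting an atom costs about $h^2/m$, so the total is $(t+t^{-k}/m)h^2$. The best choice is $t\approx m^{-1/(k+1)}$.
- It can borrow the atoms of the other sphere, at cost $\delta h^2$.

Borrowing wins when $\delta\ll\eta$. It puts weight about $h^2/\delta$ across the gap, whereas a function varying smoothly along the spheres has energy only about $h^2$ in (3). The leading eigenvectors therefore ignore the gap.

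The difficulty is that these costs are of lower order than $F^*$ itself, whose leading constant is unknown for general $k$. We avoid that constant by comparing a near-optimal dictionary with a modification of itself.

## 3 Related Works

### 3.1 Locality regularized coding

For a fixed dictionary in general position, [1] shows that the exact program selects the Delaunay simplex containing $y$. Mueller, Murphy and Tasissa [2] extend this to small $\lambda>0$ and bound the support size for all $\lambda$. These results, and the clustering guarantees in [1], take the dictionary as given. Sparse manifold clustering and embedding [3] uses the data themselves as the dictionary. We know of no earlier separation threshold for dictionaries that minimize the KDS objective.

### 3.2 Manifold clustering

Arias-Castro [4] analyzes distance-based clustering of separated manifolds. Kinger, Dyballa and Zucker [5] give a threshold for mutual nearest-neighbor graphs in terms of the gap and the fill distance. García Trillos, He and Li [6] give conditions on within-manifold and between-manifold edges that ensure spectral consistency. Dunlap and Mourrat [7] prove a resolution limit for a different objective, sum-of-norms clustering.

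The closest precedent for our mechanism is due to Wu and Wu [8]. They show that curvature enters the limiting operator of locally linear embedding when the regularization is too weak. Their neighborhoods are prescribed. In KDS they are chosen by the optimizer, and curvature changes which atoms are used.

### 3.3 Quantization

The exact program is the quadratic dual quantization problem of Pagès and Wilbertz [9], who also determined its first-order asymptotics in the ambient dimension [10]. Our question depends on a lower-order term for a singular measure. Deducing regularity by deleting points and reinserting them elsewhere is a standard idea in quantization; see Gruber [11]. We use a quantitative form of it.

## 4 Theoretical Analysis

### 4.1 The flat model

We first isolate the part of the cost that remains when radial errors are ignored.

**Definition 3.** Let $\Theta\subset S$ be finite and $s$-dense with $s\le\frac1{10}$, so that $0$ is interior to $\operatorname{conv}\Theta$. For $u\in S$, let $1+g(u)$ be the Minkowski functional of $\operatorname{conv}\Theta$ at $u$. For a pair of such sets $\Theta_\pm$, the *flat cost* is $\Phi=\mathbb E[2r^2g(u)]$, where $g$ is computed from $\Theta_\pm$ on $S_\pm$.

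The function $g$ is nonnegative, vanishes on $\Theta$, and cannot increase when points are added. A facet met by the ray through $u$ gives weights $z_\theta\ge0$ and a vector $n=n(u)$, which we choose measurably, with
$$\sum_\theta z_\theta\theta=u,\qquad \sum_\theta z_\theta=\langle n,u\rangle=1+g(u),\qquad \langle n,u'\rangle\le1+g(u')\quad(u'\in S).$$

**Lemma 1.** For every $u\in S$:

(a) $2g(u)+\|n-u\|^2=\|n\|^2-1\le2s^2$.

(b) $2g(u)=\sum_\theta z_\theta\|\theta-u\|^2\ge\operatorname{dist}(u,\Theta)^2$.

(c) $g(u)\le g(u')+3s\|u-u'\|$ whenever $\|u-u'\|\le s$. In particular, $g(u)\le3s\operatorname{dist}(u,\Theta)$.

*Proof.* The identities follow by expanding squares, and the inequality in (b) uses $\sum z_\theta\ge1$. Some $\theta\in\Theta$ is within $s$ of $n/\|n\|$, so $\|n\|(1-s^2/2)\le\langle n,\theta\rangle\le1$. This gives (a). For (c), combine (a) with
$$g(u)-g(u')\le\langle n,u-u'\rangle=\langle n-u,u-u'\rangle+\tfrac12\|u-u'\|^2. \qquad ∎$$

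The next lemma implements the three options of Section 2.2.

**Lemma 2.** Let $\Theta_\pm$ be $s$-dense with $m'$ points in total, where $s\le\min\{\delta,\frac1{10}\}$. For a suitable constant $C_1$, we have $F^*\le\Phi+Cs^2t$ in each of these cases:

(i) $t=\kappa s^2$ and $m'\le m$;

(ii) $s\le t\le\frac1{10}$ and $m'+C_1t^{-k}\le m$;

(iii) $t=\delta$ and $m'\le m$.

*Proof.* Consider a layer of atoms $\varrho\Theta$. The weights $z_\theta/(1+g)$ represent the point $\varrho u/(1+g)$ on the ray through $y=ru$. By Lemma 1(b), their penalty at $y$ is
$$(\varrho-r)^2+\frac{2r\varrho\,g}{1+g}.$$

(i) Use the layers $r_\pm\Theta_\pm$. Then $\ell\le2r^2g$ and $\|v\|\le s^2$.

(ii) For each sphere use the layer $(1+s^2)r_\pm\Theta_\pm$ and a helper layer $(1-t)r_\pm\Theta'$, where $\Theta'$ is $t$-dense with at most $C_1t^{-k}/2$ points. The first layer represents a point of norm in $[r,(1+s^2)r]$, with penalty at most $2r^2g+3s^4$. The second represents a point of norm at most $(1-t)r$, with penalty at most $3t^2$. A mixture with weight at most $s^2/t$ on the second layer represents $y$ exactly.

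(iii) Use the layers $(1+s^2)\Theta_+$ and $r_-\Theta_-$. They represent points with norms in $[1,1+s^2]$ and $[r_--s^2,r_-]$. Both data points on the ray lie between these two points. Each is therefore an exact mixture with weight at most $s^2/\delta$ on the other sphere's layer. Its own layer has penalty at most $2r^2g+3s^4$, and the other has penalty at most $C\delta^2$. ∎

Applying (iii) to $Ch$-dense sets of at most $m/2$ points each gives
$$F^*\le Ch^2\qquad\text{when }h\ll\delta.\tag{4}$$

**Lemma 3.** Let $K$ be a sufficiently large constant, let $m\to\infty$, and let $\Theta_\pm$ be $Kh$-dense with $m'$ points in total.

(a) If $m'\ge m/2$ and $q\le m/16$, one can delete $q$ points so that the sets remain $2Kh$-dense and $\Phi$ increases by at most $CKqh^{k+2}$. Here $C$ does not depend on $K$.

(b) If $m'\le m$ and $q\le m$, one can add $q$ points so that $\Phi$ decreases by at least $c_Kqh^{k+2}$.

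*Proof.* (a) One of the sets has at least $m/4$ points. Its loads $\int z_\theta\,d\sigma$ sum to at most $2$, so at least $m/8$ of its points have load at most $16/m$. Call these points light.

Partition $S$ into at most $m/16$ cells of diameter at most $C_2h$, and assume $K\ge C_2$. Protect one light point in each cell that contains one, and delete $q$ other light points. The remaining set is $2Kh$-dense.

Let $g'$ be its function. Sublinearity of the Minkowski functional gives $g'(u)\le g(u)+\sum_\theta z_\theta g'(\theta)$. We have $g'(\theta)=0$ at surviving points, and $g'(\theta)\le6KC_2h^2$ at deleted points by Lemma 1(c). Integrate and use $1/m=h^k$.

(b) For small $c$, no $2m$ caps of radius $ch$ cover $S$. We can therefore add to $\Theta_+$ a set of $q$ points at distance at least $ch$ from $\Theta_+$ and from each other. On the cap of radius $c^2h/(48K)$ around a new point, Lemma 1 shows that $2g$ falls from at least $c^2h^2/4$ to at most $c^2h^2/8$. These caps are disjoint. ∎

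### 4.2 Structure of near-optimal dictionaries

Assume $h\ll\delta$. We associate a flat model with an arbitrary dictionary. Let $K$ be large and $\zeta$ small, to be fixed in Proposition 2, and put $s=Kh$.

For each sphere, select a maximal family of its atoms whose directions are pairwise at least $\zeta h$ apart. Call these atoms *retained* and the others *redundant*. Starting from the retained directions, repeatedly add a *filler* point of $S$ at distance more than $s$ from all points already present, until the set is $s$-dense. This defines $\Theta_\pm$.

Let $m_r$ and $m_f$ be the total numbers of redundant atoms and fillers. Then $m'=m-m_r+m_f$. By packing, $m_f\le Cm/K^k\le m/32$.

For $y=ru$, define the power of a point $a$ by
$$P_y(a)=\|a\|^2-2r\langle a,n\rangle+r^2=\|a-rn\|^2-r^2(\|n\|^2-1).$$
Expanding squares, as in [1, Lemma 2], gives
$$\ell=2r^2g+\sum_jx_jP_y(a_j)+2r\langle v,n-u\rangle.\tag{5}$$
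The last term has absolute value at most $4s\|v\|\le\frac\kappa2\|v\|^2+8s^2/\kappa$.

**Definition 4.** The *excess* at $y$ is $e(y)=\sum_jx_j\max\{P_y(a_j),0\}+\frac\kappa2\|v\|^2$.

If $D_j\ge8s$, Lemma 1(a) gives $P_y(a_j)\ge(D_j-2s)^2-2s^2\ge D_j^2/2$. This applies to all foreign atoms, because $s\ll\delta$. From this and (5),
$$\sum_{j:\,D_j\ge8s}x_jD_j^2\le2e,\tag{6}$$
$$\ell\le2r^2g+e+8s^2/\kappa.\tag{7}$$

**Proposition 2.** The constants $K,\zeta$ can be chosen, depending only on $k$, so that the following holds. Suppose that $h\ll\delta$, $\kappa\ge2000$, and $(A,x)$ is $\gamma$-optimal. With $\xi=\gamma+1/\kappa+\min\{\delta,\eta\}$,
$$\mathbb Ee\le C\xi h^2,\qquad m_r+m_f\le C\xi m.$$

*Proof.* In this proof, unsubscripted constants do not depend on $K$ or $\zeta$.

We begin with a lower bound on $F$. An own atom satisfies
$$P_y(a_j)=(\|a_j\|-r)^2-2r\|a_j\|(\langle n,\theta_j\rangle-1)\ge-2r\|a_j\|\,g(\theta_j).$$
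Negative powers therefore occur only for redundant atoms with $D_j<8s$. For these, Lemma 1(c) gives $P_y(a_j)\ge-12s\zeta h$. The event $D_j<8s$ has probability at most $Cs^k$, so (5) yields
$$F(A,x)\ge\Phi+\mathbb Ee-CK^{k+1}\zeta\,m_rh^{k+2}-8s^2/\kappa.\tag{8}$$

Next, fillers create excess. Suppose $u$ is within $s/1000$ of a filler of its sphere. All own directions are at least $s/2$ from $u$, so $\ell\ge s^2/64$ by (2). Also $2g\le6s^2/1000$. Hence (7) gives $e\ge s^2/200$. The caps around the fillers of each sphere are disjoint, so
$$\mathbb Ee\ge cK^{k+2}m_fh^{k+2}.\tag{9}$$

We now build a competitor. Put $t=\min\{\delta,\eta\}$. Let $M=\lceil C_1t^{-k}\rceil$ if $t=m^{-1/(k+1)}$, and $M=0$ otherwise. In both cases $M\le Ctm$ and $M=o(m)$.

Use Lemma 3 to bring the total size of $\Theta_\pm$ to $m-M$. This requires deleting $m_f+M-m_r\le m/16$ points, or adding $m_r-m_f-M\le m$ points. We may assume $c_K\le CK$, so in either case the new flat cost is at most
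$$\Phi+CK(m_f+M)h^{k+2}-c_Km_rh^{k+2}.$$
The new sets are $2s$-dense. The case of Lemma 2 corresponding to the minimum in $t$ gives
$$F^*\le\Phi+CKm_fh^{k+2}-c_Km_rh^{k+2}+C_Kth^2.$$

Combining this with (8) and $\gamma$-optimality, the unknown $\Phi$ cancels:
$$\mathbb Ee+(c_K-CK^{k+1}\zeta)\,m_rh^{k+2}\le CKm_fh^{k+2}+C_K\xi h^2.$$
By (9), we can fix $K$ so that the first term on the right is at most $\frac12\mathbb Ee$. Then fix $\zeta$ so that the bracket on the left is at least $c_K/2$. This bounds $\mathbb Ee$ and $m_r$, and (9) bounds $m_f$. ∎

From now on, $K$ and $\zeta$ are absorbed into the constants.

### 4.3 Curvature forces false connections

Throughout Sections 4.3 and 4.4, assume that $h\ll\delta\ll\eta$ and that $(A,x)$ is $\delta$-optimal. Then $\delta\to0$ and $1/\kappa\ll h^2/\delta\ll\delta$. Proposition 2 gives
$$\mathbb Ee\le C\delta h^2,\qquad m_r+m_f\le C\delta m.\tag{10}$$
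Since $\delta m\ll\delta^{-k}$, these irregularities are too few to appear in most caps of radius $\delta$. This is the source of the exponent $k+1$.

To use this observation, put $\nu=\delta^{k+1}m$, so that $\delta\ll\nu\ll1$. Define $\rho=\delta\nu^{-1/(2k)}$ and $\tau=\nu^{1/4}$. Then
$$\delta\ll\rho,\qquad \delta\ll\tau\ll1,\qquad m\rho^k=\frac{\nu^{1/2}}{\delta}\ge\delta^{-1/2},\qquad m\rho^{k+2}\to0.\tag{11}$$
For the last claim, $m\rho^{k+2}=\delta\nu^{1/2-1/k}$. This equals $m^{-1/2}$ if $k=1$ and is at most $\delta$ if $k\ge2$.

Let $\alpha>0$ be a small constant. It will be fixed, depending only on $k$, to satisfy finitely many conditions in Lemmas 4–6. In those proofs, constants do not depend on $\alpha$ unless subscripted.

**Definition 5.** A data point is *quiet* if $e\le3\tau h^2$. A direction $u\in S$ is a *flaw* if it is a filler, or the direction of a redundant atom, or if the mean of $e$ over $B(u,\alpha h)$ exceeds $\tau h^2$ on either sphere. For fixed $\Lambda\ge1$, a direction $u_0$ is *$\Lambda$-good* if $B(u_0,10\rho)$ contains no flaw and the mean of $e$ over this cap is at most $\Lambda\delta h^2$ on both spheres.

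By (10), a maximal $2\alpha h$-separated set of flaws has at most $C_\alpha\delta m/\tau$ elements. The directions within $10\rho$ of a flaw therefore have measure at most $C_\alpha\delta m\rho^k/\tau=C_\alpha\nu^{1/4}$. Fubini's theorem and Markov's inequality now give
$$\sigma\{u_0\text{ is not }\Lambda\text{-good}\}\le C/\Lambda+o(1).\tag{12}$$

Fix a $\Lambda$-good direction $u_0$ and write $B_t=B(u_0,t\rho)$. All $o(1)$ terms below are uniform in $u_0$. For each sphere, the directions of its atoms in $B_{10}$ are $\zeta h$-separated, and every point of $B_9$ is within $s$ of one of them. For $u\in B_{10}$, at least two thirds of $B(u,\alpha h)$ is quiet on each sphere.

**Lemma 4.** Let $\theta_j\in B_9$, let $r$ be the radius of the sphere to which $a_j$ belongs, and let $y=ru$ be quiet with $u\in B(\theta_j,\alpha h)$. Then
$$\ell\le C\alpha h^2,\qquad\sum_{i\ne j}x_i(h^2+D_i^2)\le C\alpha h^2,\qquad x_j\ge\tfrac12.$$
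Moreover, $\|a_j-r\theta_j\|\le C\sqrt\alpha\,h\le h$.

*Proof.* Lemma 1(c) and (7) give $\ell\le6s\alpha h+o(h^2)$. By separation and (2), every other atom has $D_i\ge\zeta h/8$. This proves the second inequality, and the third follows for small $\alpha$. Finally, a quiet $y$ of this kind exists, and it satisfies $D_j^2\le2\ell$. ∎

For $y\in S_+$, let $w(y)$ be the total weight on foreign atoms with $D_i<\rho/4$ if $y$ is quiet, and let $w(y)=0$ otherwise. By (6),
$$w\le8e/\delta^2.\tag{13}$$

**Lemma 5.** The mean of $\sqrt w$ over $B_4$ is at least $ch/\sqrt\delta$, where $c>0$ does not depend on $\Lambda$.

*Proof.* We work on $S_+$, where $y=u$. Define the heights $\beta_i=\|a_i\|^2-1$. Curvature enters through the identity
$$\sum_ix_i\beta_i=\ell+2\langle v,y\rangle .$$
We will show that the own atoms cannot account for its right side.

Put $G=h^2+e/\delta$. Since $1/\kappa\ll h^2/\delta$, we have $\|v\|\le\sqrt{2e/\kappa}=o(1)G$. Atoms with $D_i\ge\rho/4$ satisfy $|\beta_i|\le2D_i+D_i^2\le9D_i^2/\rho$. By (6), they contribute at most $18e/\rho=o(1)G$.

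If $y\in B_8$, the atoms with $D_i<\rho/4$ have directions in $B_9$ by (2). By Lemma 4, the foreign ones among them have $|\beta_i|\le3\delta$. Let $I(y)$ index the own atoms with $D_i<\rho/4$. For quiet $y\in B_8$ we obtain
$$\Big|\sum_{i\in I(y)}x_i\beta_i-\ell\Big|\le3\delta w+o(1)G.\tag{14}$$
At quiet points, (7) and (13) show that $\ell$, $\delta w$ and $G$ are all $o(h^2/\delta)$.

*Step 1: own atoms with $\theta_j\in B_6$ have $|\beta_j|=o(h^2/\delta)$.* Put $\varphi_j=(1+\operatorname{dist}(\theta_j,B_6)/h)^{-2}$. Let $b$ be the maximum of $\varphi_j|\beta_j|$ over own atoms with $\theta_j\in B_9$, and let $j$ attain it. It suffices to show that $b=o(h^2/\delta)$.

If $\theta_j\notin B_7$, Lemma 4 gives $|\beta_j|\le3h$, so $b\le3h^3/\rho^2=o(h^2/\delta)$.

If $\theta_j\in B_7$, take a quiet $y\in B(\theta_j,\alpha h)$. For $i\in I(y)$, the triangle inequality and (2) give
$$\varphi_j|\beta_i|\le b\,(1+\|\theta_i-\theta_j\|/h)^2\le Cb\,(1+D_i^2/h^2).$$
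Multiply (14) by $\varphi_j$ and apply Lemma 4. This gives $b/2\le C\alpha b+o(h^2/\delta)$, which proves the claim for small $\alpha$.

Now let $y\in B_5$ be quiet. The atoms of $I(y)$ have directions in $B_6$. Those with $D_i\ge8s$ have total weight at most $Ce/h^2$ by (6), so they contribute $o(1)G$ to (14). Hence there is $\varepsilon\to0$ such that
$$\Big|\sum_{i:\,D_i<8s}x_i\beta_i-\ell\Big|\le\psi^2,\qquad\text{where }\psi=\sqrt{3\delta w+\varepsilon G}.\tag{15}$$
Let $\bar\psi$ be the mean of $\psi$ over $B_4$.

*Step 2: an average bound on the heights.* Consider an own atom with $\theta_j\in B_3$. By Markov's inequality, the cap $B(\theta_j,\alpha h)$ contains a quiet point $y_j$ at which $\psi$ is at most three times its mean on that cap. Apply (15) and Lemma 4 at $y_j$, and use subadditivity of the square root:
$$\sqrt{|\beta_j|}\le C\sqrt\alpha\,h+C\sqrt\alpha\sum_{i\text{ own}:\ \|\theta_i-\theta_j\|\le40s}\sqrt{|\beta_i|}+C\psi(y_j).$$
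Define
$$T(t)=\frac1{m\rho^k}\sum_{j\text{ own}:\ \theta_j\in B_t}\sqrt{|\beta_j|}.$$
There are at most $Cm\rho^k$ own atoms with directions in $B_4$. Each index $i$ appears in at most $C$ of the inequalities above. The caps $B(\theta_j,\alpha h)$ are disjoint, lie in $B_4$, and have measure at least $c\alpha^k/m$. Summing gives, for $t\le3$ and small $\alpha$,
$$T(t)\le C\sqrt\alpha\,h+C_\alpha\bar\psi+\tfrac12T(t+40s/\rho).$$
Iterate this $\lfloor\rho/(40s)\rfloor$ times, starting from $t=2$. Step 1 gives $T(4)\le Ch/\sqrt\delta$, and (11) gives $\rho/h\ge\delta^{-1/(2k)}$. The remainder is therefore $o(h)$, and
$$T(2)\le C\sqrt\alpha\,h+C_\alpha\bar\psi+o(h).\tag{16}$$

*Step 3: points between the atoms.* By separation, the points within $\zeta h/10$ of an own direction occupy a fraction at most $5^{-k}+o(1)$ of $B_1$. The points that are not quiet occupy a fraction at most $C\Lambda\delta/\tau=o(1)$. So at least half of $B_1$ consists of quiet points with $\ell\ge ch^2$.

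At these points, (15) gives $ch\le\sum_{D_i<8s}\sqrt{|\beta_i|}+\psi$. Each atom in this sum is own, has direction in $B_2$, and appears for a set of $y$ of measure at most $C/m$. Averaging and using (16),
$$ch\le CT(2)+C\bar\psi\le C\sqrt\alpha\,h+C_\alpha\bar\psi+o(h).$$
For small $\alpha$ this forces $\bar\psi\ge c_\alpha h$. Finally, $\psi\le\sqrt{3\delta w}+\sqrt{\varepsilon G}$, and the mean of $\sqrt{\varepsilon G}$ over $B_4$ is at most $h\sqrt{\varepsilon(1+C\Lambda)}=o(h)$. ∎

**Theorem 1.** Suppose that $h\ll\delta\ll\eta$ and that $(A,x)$ is $\delta$-optimal. Then
$$\liminf\ \mathbb P(y\text{ is falsely connected})\ge c,$$
where $c>0$ depends only on $k$.

*Proof.* By (12), we can fix $\Lambda$ so that at least half of all directions are $\Lambda$-good. For a good direction, (13) bounds the mean of $w$ over $B_4$ by $C\Lambda h^2/\delta$. Lemma 5 and the Cauchy–Schwarz inequality then show that $w>0$ on a fraction at least $c/\Lambda$ of $B_4$. Average over $u_0$. ∎

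**Remark.** These connections do not depend on the convention in Definition 1. By Lemma 4, each borrowed atom counted in this proof has weight at least $\frac12$ in the codes of a set of inner points of positive measure.

### 4.4 KDS embedding

To pass from false connections to eigenvectors, we show that vectors of low energy are locally constant on each sphere. The pairs used below are a variant, with a margin, of the edges of the Gabriel graph [12].

**Lemma 6.** Let $u_0$ be $\Lambda$-good. Suppose that the mean of $V_f$ over $B_{10}$ is at most $\Lambda h^2$ on both spheres. Then there are numbers $f^\pm$ such that $f_j=f^\pm+o(1)$, uniformly over the atoms of $S_\pm$ with $\theta_j\in B_6$.

*Proof.* Fix one sphere. Call two of its atoms $i\ne j$ a *tight pair* if their directions lie in $B_8$, the distance $d_{ij}=\|\theta_i-\theta_j\|$ is at most $3s$, and every other atom $l$ of this sphere satisfies
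$$d_{li}^2+d_{lj}^2\ge d_{ij}^2+\zeta^2h^2/2.$$

For a tight pair, put $\bar\theta=(\theta_i+\theta_j)/2$ and $\bar u=\bar\theta/\|\bar\theta\|$. Then $1+g(\bar u)\le1/\|\bar\theta\|$, so $2g(\bar u)\le d_{ij}^2/4+O(h^4)$. Let $y=ru$ be quiet with $u\in B(\bar u,\alpha h)$. Lemma 1(c) and (7) give
$$\ell\le r^2d_{ij}^2/4+C\alpha h^2.$$

By Lemma 4, atoms with $D_l<8s$ satisfy $D_l^2=r^2\|\theta_l-\bar\theta\|^2+O(\sqrt\alpha\,h^2)$. The main term equals $r^2d_{ij}^2/4$ for $l\in\{i,j\}$. For the other atoms it is at least $r^2(d_{ij}^2+\zeta^2h^2)/4$, by the parallelogram law. Atoms with $D_l\ge8s$ have $D_l^2$ larger than this as well.

Comparing with the bound on $\ell$, the weight outside $\{i,j\}$ is at most $C\sqrt\alpha$. By Cauchy–Schwarz, $\sum_{l\ne i,j}x_lD_l\le C\alpha^{1/4}h$. Since $\sum_lx_l(a_l-y)=v$ and $\|v\|=o(h)$, we obtain
$$|x_i-x_j|\,d_{ij}\le C\alpha^{1/4}h.$$
As $d_{ij}\ge\zeta h$, both $x_i$ and $x_j$ are at least $\frac14$ for small $\alpha$. By (3), $V_f\ge(f_i-f_j)^2/16$ on a subset of $B_{10}$ of measure at least $c_\alpha/m$. Thus every tight pair satisfies
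$$(f_i-f_j)^2\le C_\alpha\Lambda\,m\rho^kh^2.\tag{17}$$

Suppose that a pair with $d_{ij}\le3s$ violates the tightness inequality at $l$. Separation implies that both $d_{li}^2$ and $d_{lj}^2$ are at most $d_{ij}^2-\zeta^2h^2/2$. Replace the pair by these two pairs and repeat. This ends within $18K^2/\zeta^2$ rounds and moves only a distance $O(h)$. Hence any two atoms with directions in $B_7$ at distance at most $3s$ are joined by a chain of at most $C$ tight pairs.

By $s$-density, any two atoms with directions in $B_6$ are joined by at most $C\rho/h$ steps of length at most $3s$ within $B_7$. Summing the differences bounded in (17), their values of $f$ differ by at most $C_\alpha\sqrt{\Lambda m\rho^{k+2}}$. This tends to zero by (11). ∎

**Theorem 2.** Suppose that $h\ll\delta\ll\eta$ and that $(A,x)$ is $\delta$-optimal. For any sequence of vectors $f$ with $f^TL_Af=O(h^2)$,
$$\hat f(r_+u)-\hat f(r_-u)\to0\quad\text{in probability, for }u\sim\sigma.$$
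In particular, for every fixed $N$, the normalized KDS embedding satisfies $\|Q(r_+u)-Q(r_-u)\|\to0$ in probability.

*Proof.* Fix $\Lambda$. By (10), (12) and Markov's inequality, all $u_0$ outside a set of measure $O(1/\Lambda)+o(1)$ have the following properties. The hypotheses of Lemma 6 hold, and both points $r_\pm u_0$ are quiet with $V_f\le\Lambda h^2$. Fix such a $u_0$.

At a quiet point with direction in $B_4$, the atoms with $D_j<8s$ carry weight at least $\frac12$ by (6). They are own atoms with directions in $B_6$. The foreign atoms counted in $w$ also have directions in $B_6$. Lemma 6 and (3) therefore give, on the outer sphere over $B_4$,
$$V_f\ge\tfrac12\,w\,\big(|f^+-f^-|-o(1)\big)_+^2 .$$
The mean of the left side is at most $C\Lambda h^2$. By Lemma 5 and Jensen's inequality, the mean of $w$ is at least $ch^2/\delta$. Hence
$$|f^+-f^-|\le C\sqrt{\Lambda\delta}+o(1)\to0.$$

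At $y=r_\pm u_0$, some atom with $D_j<8s$ satisfies $(f_j-\hat f)^2\le2V_f\le2\Lambda h^2$. Thus $\hat f(r_\pm u_0)=f^\pm+o(1)$. Since $\Lambda$ was arbitrary, the first claim follows.

It remains to bound the first $N$ eigenvalues. Fix an $N$-dimensional space of Lipschitz functions on $\mathbb R^{k+1}$ on which restriction to $S$ is injective. For $\chi$ in this space with $\int\chi^2d\sigma=1$, put $f_j=\chi(a_j)$. By (4),
$$\mathbb E\sum_jx_j\big(f_j-\chi(y)\big)^2\le C_N\,\mathbb E\ell\le C_Nh^2.$$
It follows that $f^TL_Af\le C_Nh^2$ and $\sum_jp_jf_j^2=1+o(1)$, uniformly in $\chi$. By the min–max principle, the first $N$ eigenvalues are $O(h^2)$. The first claim then applies to each coordinate of $Q$. ∎

**Remark.** Each coordinate of $Q$ has mean square $1-O(h^2)$, so the conclusion is not an effect of scaling. Any sequence of uniformly bounded, uniformly Lipschitz decision functions of $Q$ has asymptotically the same mean on the two clusters.

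### 4.5 Sharpness of the threshold

Once $Ax$ is fixed, the coding problem is a linear program with $k+2$ equality constraints. Whenever it is feasible, it therefore has an optimal solution with at most $k+2$ nonzero entries.

**Theorem 3.** Suppose that $h+\eta\ll\delta$ and that $(A,x)$ is $\gamma$-optimal with $\gamma\ll\delta$. Suppose also that each $x(y)$ is an optimal code for $y$ with at most $k+2$ nonzero entries. Then
$$\mathbb P(y\text{ is falsely connected})\to0.$$

*Proof.* By (4), the event $\ell>\delta^2/16$ has probability $O(h^2/\delta^2)$. We discard it, so that some atom lies within $\delta/4$ of $y$.

For finite $\kappa$, the supporting atoms are nearest to $y-\kappa v$, as in Proposition 1. They therefore satisfy $D_j\le\delta/4+2\kappa\|v\|$. Thus a false connection implies
$$\kappa\|v\|\ge\delta/8.\tag{18}$$
By passing to subsequences, it suffices to treat three cases.

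*Case 1: $\kappa\le2000$.* By (18), a false connection forces $\kappa\|v\|^2\ge c\delta^2$. By (4), this has probability $O(h^2/\delta^2)$.

*Case 2: $2000\le\kappa\le\delta/h^2$.* By (18), a false connection forces $e\ge\delta^2/(128\kappa)$. By Proposition 2, its probability is at most
$$\frac{C\xi\kappa h^2}{\delta^2}\le C\,\frac{\gamma+\eta}\delta+C\,\frac{h^2}{\delta^2}\to0.$$

*Case 3: $\delta/h^2\le\kappa\le\infty$.* Now $\xi\ll\delta$. Put $t=\sqrt{\xi/\delta}\to0$. Discard the points with $e>t\delta h^2$ and the points within $8s$ of a redundant atom. By Proposition 2, these have total probability $O(t+\xi)$.

Let $y$ be a remaining falsely connected point. Then $\|v\|\le16e/\delta\le16th^2$, by (18) or because $v=0$. Put $J=\{j:x_j>0,\ D_j<8s\}$. These are retained own atoms, and by (6) they carry weight at least $\frac12$. Hence
$$\operatorname{dist}\big(y,\operatorname{conv}\{a_j:j\in J\}\big)\le2\|v\|+2\sum_{j\notin J}x_jD_j.\tag{19}$$
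By (2) and separation, at most $Cm$ sets $J$ can occur. Since the support also contains a foreign atom, $|J|\le k+1$. We bound the probability contributed by each $J$.

If $|J|\le k$, then (6) bounds (19) by $Cth$. The convex hull has dimension at most $k-1$ and diameter at most $Ch$. Its $Cth$-neighborhood is covered by $Ct^{-(k-1)}$ balls of radius $Cth$, so it has probability at most $Cth^k$.

If $|J|=k+1$, the only supporting atom outside $J$ is foreign. By (6) it satisfies $x_jD_j\le4e/\delta$, so (19) is at most $Cth^2$. Thus $y$ lies within $Cth^2$ of a fixed hyperplane containing the atoms of $J$, and within $8s$ of one of those atoms. Since $\arccos$ is $\frac12$-Hölder, the angle between $y$ and the normal of the hyperplane lies in an interval of length at most $C\sqrt t\,h$. Each parallel of the sphere meets a ball of radius $8s$ in $(k-1)$-dimensional measure at most $Ch^{k-1}$. The probability is therefore at most $C\sqrt t\,h^k$.

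Summing over $J$ gives at most $C\sqrt t\,mh^k=C\sqrt t\to0$. ∎

## 5 Conclusion

For uniform data on concentric spheres, and above the covering scale $\delta^{-k}$, false connections in infinite-sample KDS minimizers become rare at the threshold $\min\{\delta^{-(k+1)},(\lambda\delta)^{-k/2}\}$. Between the covering scale and this threshold, the embedding superimposes the clusters. The clustering guarantee of [1] therefore cannot be extended to learned dictionaries under a covering assumption alone.

The result also bears on the choice of $\lambda$. When $\delta^{-k}\ll m\ll\delta^{-(k+1)}$, the falsely connected fraction vanishes for $\lambda\gg h^2/\delta$ and stays bounded away from zero for $\lambda\ll h^2/\delta$. Enforcing reconstruction more strictly can thus make clustering worse.

It remains open how many atoms the exact program needs for spectral clustering to succeed, since a vanishing fraction of false connections may still affect the eigenvectors. Finite-sample versions and general pairs of manifolds are also open.
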